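# The Sample Cost of Adversarially Robust Probabilistic Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binary classification under the 0–1 loss, adversarial robustness is now known to require no additional data. We study the same question for distributional predictors, scored by the adversarial negative log-likelihood against an exponential family model with bounded natural parameters. First, we determine the optimal excess adversarial risk under the worst-case perturbation map, model by model. Up to logarithms, it is the Shtarkov complexity of the unperturbed model divided by the sample size. This holds for all convex symmetric models, and for arbitrary models above an explicit threshold. The corresponding statement for standard risk is false. Second, for every model, if $n$ samples give standard excess risk $\varepsilon$, then $N\ge n$ samples give adversarial excess risk $\varepsilon+\varepsilon^{3/4}\sqrt{n/N}$, up to logarithms. Finally, linear regression attains this bound for all $n$, $N$ and $\varepsilon$. The worst-case cost of robustness is therefore a factor $\varepsilon^{-1/2}$ in data.

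## 1 Introduction

A predictor that generalizes on clean data can fail when its inputs are perturbed. How much more data robustness requires has been a central question since Schmidt et al. [2018]. For binary classifiers, the distribution-free answer was found recently: the standard and adversarial sample complexities agree up to constants, whatever the perturbations [Montasser, 2026, Hanneke and Shaeiri, 2026].

Probabilistic models are scored by their likelihood. Sabanayagam et al. [2025] formulated an adversarial negative log-likelihood (NLL) for exponential families and used it to define a robust posterior. For linear regression, they bounded both its standard and its adversarial risk. As they note, these upper bounds cannot be compared with one another. The bounds also contain a term that does not vanish with the sample size. This leaves the following question open.

*What is the best adversarial generalization that a probabilistic model admits, and how far can it be from the best standard generalization?*

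We answer both parts up to logarithmic factors. The governing quantity is the Shtarkov complexity $\mathcal C_n$ from universal coding, whose definition involves no perturbations.

| | 0–1 loss [Hanneke and Shaeiri, 2026] | NLL (this work) |
|---|---|---|
| Standard excess risk | $\sqrt{\mathrm{VC}/n}$ | can be as small as $(\mathcal C_n/n)^{4/3}$, and no smaller |
| Adversarial excess risk | $\sqrt{\mathrm{VC}/n}$ | $\mathcal C_n/n$ |
| Worst-case extra data at accuracy $\varepsilon$ | constant factor | factor $\varepsilon^{-1/2}$ |

*Table 1: Overview of the minimax rates. Logarithms and additive terms are omitted.*

Our **contributions** are the following.

(i) In Section 4.1, we show that perturbation sets of at most three points force excess risk $\mathcal C_n/n$ on every learner (Theorem 4.1). A bagged posterior, adapted from known techniques in Section 3, attains this rate.

(ii) In Section 4.2, we bound the adversarial rate of every model by its standard rate (Theorem 4.2).

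(iii) In Section 5, we show that linear regression attains this bound (Theorem 5.1). To our knowledge, this is the first polynomial gap between the distribution-free standard and adversarial rates for the NLL or the squared error.

Section 6 covers related work and limitations. All proofs are in the appendices.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and assume $n\ge3$. Positive constants $c,C$ may change between occurrences. They depend only on $\mu$, $I$ and $K$ below, and never on the model, the input space or the perturbations. We make the customary measurability assumptions. Where an extremum is not attained, arbitrarily good approximations can be used.

### 2.1 Exponential family models

Identify a label with its sufficient statistic $y\in\mathbb R^m$. Consider a minimal exponential family with base measure $\mu$, densities $p_\eta(y)=\exp(\eta^\top y-\phi(\eta))$ and NLL $\ell(\eta,y)=\phi(\eta)-\eta^\top y$.

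Let $I$ be a compact convex subset of the interior of the natural parameter space. On $I$, the eigenvalues of $\nabla^2\phi$ lie in some interval $[v,V]$ with $v>0$. A *model* is any nonempty class $\mathcal F$ of functions from an input space $\mathbb X$ to $I$. This covers Gaussian, logistic and Poisson regression ($m=1$), as well as softmax and heteroscedastic Gaussian models.

The data law $P$ need not follow the model. We require only $\mathbb E[e^{\|y\|/K}\mid x]\le K$. The constant $K$ is large enough to admit every label density bounded by $2p_\eta$ with $\eta\in I$.

### 2.2 Adversarial robustness

A perturbation map assigns to each input $x$ a set $U(x)\subseteq\mathbb X$ containing $x$. The adversarial risk of a conditional density $p$ is
$$R_U(p)=\mathbb E_{(x,y)\sim P}\Big[\sup_{z\in U(x)}-\log p(y\mid z)\Big].$$
We write $R_U(f)$ when $p(y\mid z)=p_{f(z)}(y)$. A learner knows $\mathcal F$ and $U$, receives $n$ independent samples from $P$, may randomize, and returns *any* conditional density $\hat p$. Define
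$$\mathcal M_n(\mathcal F,U)=\inf_{\hat p}\sup_P\Big\{\mathbb E\,R_U(\hat p)-\inf_{f\in\mathcal F}R_U(f)\Big\}.$$
The *standard rate* $\mathcal M_n^{\rm std}(\mathcal F)$ is the case $U(x)=\{x\}$. The *adversarial rate* is $\mathcal M_n^{\rm adv}(\mathcal F)=\sup_U\mathcal M_n(\mathcal F,U)$. Thus $0\le\mathcal M_n^{\rm std}\le\mathcal M_n^{\rm adv}$.

### 2.3 Model complexity

**Shtarkov complexity.** For a set $A$ in Euclidean space and a standard Gaussian vector $\xi$, let
$$\mathsf S(A)=\log\mathbb E\exp\sup_{a\in A}\big(\xi^\top a-\tfrac12\|a\|^2\big),\qquad \mathcal C_n(\mathcal F)=\sup_{z\in\mathbb X^n}\mathsf S(\mathcal F|_z),$$
where $\mathcal F|_z=\{(f(z_1),\dots,f(z_n)):f\in\mathcal F\}$. For the Gaussian likelihood, $\mathcal C_n$ is exactly the minimax regret of coding $n$ labels given their inputs [Shtarkov, 1987]. The same quantity will serve for every exponential family.

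The functional $\mathsf S$ is additive over Cartesian products. We also use two results of Mourtada [2023, Theorems 4.1 and 4.2], the second combined with Dudley's bound. Here $\mathcal N(A,r)$ is the Euclidean covering number.

- **(S1)** If $A'$ is a 1-Lipschitz image of $A$, then $\mathsf S(A')\le\mathsf S(A)$.
- **(S2)** For every $r>0$, $\mathsf S(A)\le C\log\mathcal N(A,r)+C\int_0^r\sqrt{\log\mathcal N(A,u)}\,du$.

**Fat-shattering dimension.** A real-valued class $\gamma$-shatters $z_1,\dots,z_k$ if there are levels $r_j$ such that, for each $s\in\{\pm1\}^k$, some $f$ satisfies $s_j(f(z_j)-r_j)\ge\gamma$ for all $j$. Let $\mathrm{fat}_\gamma$ be the supremum of such $k$ over the $m$ coordinate classes of $\mathcal F$. Set
$$G_n(k,\gamma)=\min\Big\{\frac kn,\ \gamma\sqrt{\frac kn},\ \gamma\Big\},\qquad \Gamma_n=\sup_{0<\gamma\le1}G_n(\mathrm{fat}_\gamma,\gamma).$$

**Lemma 2.1 (Evaluating the complexity).** *For every model, $c\,n\Gamma_n\le\mathcal C_n\le C(n\Gamma_n+1)\log^{3/2}n$.*

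The proof is in Appendix B.

## 3 A bagged robust posterior

Write $\ell_i(f)=\sup_{z\in U(x_i)}\ell(f(z),y_i)$ and $J(u)=\log\cosh(u/2)$. For each subsample $T$, fit two functions:
$$f_T\in\arg\min_{f\in\mathcal F}\sum_{i\in T}\ell_i(f),\qquad g_T\in\arg\min_{g\in\mathcal F}\sum_{i\in T}\Big[\ell_i(g)-J\big(\ell_i(g)-\ell_i(f_T)\big)\Big].$$
Ties are broken using only the subsample. The first fit is adversarial training. The second also rewards disagreement with the first.

The posterior $\hat\rho$ draws a uniformly random subset $T$ of the sample and returns $f_T$ or $g_T$ with equal probability. Its predictive density is $\hat p(y\mid z)=\mathbb E_{f\sim\hat\rho}\,p_{f(z)}(y)$.

**Theorem 3.1 (Adversarial generalization of the bagged posterior).** *For every $\mathcal F$, $U$ and $P$,*
$$\mathbb E\,R_U(\hat p)-\inf_{f\in\mathcal F}R_U(f)\le C\log n\cdot\frac{\mathcal C_n}{n}.$$
*The factor $\log n$ can be dropped if $\mu$ has bounded support.*

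The proof, in Appendix A, combines the binomial bagging argument of Hanneke and Shaeiri [2026] with the analysis of star and midpoint estimators [Audibert, 2007, Liang et al., 2015, Vijaykumar, 2021, Kanade et al., 2024].

## 4 Standard and Adversarial Generalization

### 4.1 The optimal adversarial rate

Let $\zeta_n=1/n$ if $\mathcal F$ is convex and $\mathcal F=-\mathcal F$. For all other models, let $\zeta_n=n^{-\min\{2/3,\,1/m\}}$.

**Theorem 4.1 (Minimax adversarial generalization).** *For every model,*
$$\frac{c}{\log^5n}\cdot\frac{\mathcal C_n}{n}-C\zeta_n\ \le\ \mathcal M_n^{\rm adv}(\mathcal F)\ \le\ C\log n\cdot\frac{\mathcal C_n}{n}.$$
*The lower bound holds even if $|U(x)|\le3$ for all $x$ and the learner knows the law of the inputs.*

Lemma 2.1 turns the theorem into explicit rates, up to logarithms. Linear models with weights and features in the Euclidean unit ball of $\mathbb R^d$ have rate $\min\{d/n,n^{-1/2}\}$. Every convex symmetric model with $\mathrm{fat}_\gamma\asymp\gamma^{-a}$ has rate $n^{-2/(2+a)}$ for $a\le2$, and $n^{-1/a}$ for $a\ge2$.

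The attack is essential to the lower bound. A standard learner can make up for inputs it knows little about by predicting more strongly than the model allows where it has evidence. The adversary prevents this with a small supply of uninformative examples. It moves them, according to their labels, onto the inputs where the learner has evidence. The label distribution there becomes uninformative again. The comparator varies little between these inputs, so it loses little.

### 4.2 The cost of robustness

The next result holds for all models and has no $\zeta_n$ term.

**Theorem 4.2 (From standard to adversarial generalization).** *Let $N\ge n$ and $1/n\le\varepsilon\le1$. If $\mathcal M_n^{\rm std}(\mathcal F)\le\varepsilon$, then*
$$\max\Big\{\mathcal M_N^{\rm adv}(\mathcal F),\ \frac{\mathcal C_N}{N}\Big\}\le C\log^5N\cdot\Big(\varepsilon+\varepsilon^{3/4}\sqrt{\frac nN}\Big).$$

With the same amount of data, robustness can at worst turn $\varepsilon$ into $\varepsilon^{3/4}$. With $n/\sqrt\varepsilon$ samples, the original accuracy is recovered up to logarithms. Neither statement depends on the input dimension or on the size of the perturbation sets. Theorems 4.1 and 4.2 are proved in Appendix C.

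## 5 Sharpness in Linear Regression

Take the unit-variance Gaussian likelihood, or the logistic likelihood with labels $\pm1$. For $b\in\{1,2\}$, let $\mathbb X$ be the unit ball of $\|\cdot\|_b$ in $\mathbb R^d$. Set
$$U(x)=\{z\in\mathbb X:\|z-x\|_b\le\tfrac14\},\qquad \psi_j(x)=\operatorname{sign}(x_j)|x_j|^b,$$
$$\mathcal F_{d,\gamma}=\{x\mapsto\theta^\top\psi(x):\|\theta\|_\infty\le\gamma\}.$$
For $b=1$, the model is linear in $x$. For $b=2$, the attack is Euclidean.

**Theorem 5.1 (The cost is attained).** *Let $N\ge n$, $d=3N$ and $0<\gamma\le1$. Then*
$$\mathcal M_N(\mathcal F_{d,\gamma},U)\ge c\gamma,\qquad \mathcal M_n^{\rm std}(\mathcal F_{d,\gamma})\le C\min\big\{\gamma,\ (\gamma^2N/n)^{2/3}\big\}.$$
*Consequently, for every $\varepsilon\in(0,1]$ there is a $\gamma$ such that*
$$\mathcal M_n^{\rm std}(\mathcal F_{d,\gamma})\le\varepsilon\qquad\text{and}\qquad \mathcal M_N(\mathcal F_{d,\gamma},U)\ge c\Big(\varepsilon+\varepsilon^{3/4}\sqrt{\frac nN}\Big).$$

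So Theorem 4.2 is tight up to logarithms at every $(n,N,\varepsilon)$. At $N=n$, we have $\mathcal C_n/n\ge c\gamma$, while the standard rate is at most $C\gamma^{4/3}$. Hence Theorem 4.1 fails for standard risk, even for convex symmetric models.

The standard learner in the proof (Appendix D) returns a linear predictor. The separation therefore also holds for point prediction with squared error.

## 6 Discussion and Related Work

**Robust posteriors and certificates.** Sabanayagam et al. [2025] certify the average risk $\mathbb E_{f\sim\rho}R_U(f)$ of a posterior $\rho$. By Jensen's inequality, this is at least the risk of the predictive density. Our lower bounds therefore apply to it, for every prior and every way of making a posterior robust. Theorem 3.1 concerns the predictive density itself.

**Distribution-free robust learning.** Montasser et al. [2019] proved that VC classes are robustly learnable, in general only improperly. Montasser [2026] and Hanneke and Shaeiri [2026] obtained the optimal realizable rate, and the latter also the optimal agnostic rate. For real-valued classes, Attias and Hanneke [2023] proved upper bounds involving the dual fat-shattering dimension, which can be exponentially larger than the primal one. Liu et al. [2023] and Peng and Yang [2025] study smoothness classes under metric attacks.

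**Earlier separations.** Schmidt et al. [2018] and Bhattacharjee et al. [2021] separate standard from robust classification on restricted families of distributions. In Theorem 5.1, the standard guarantee holds for every input law and every light-tailed label law. Lower bounds on adversarial cross-entropy that bring differently labeled examples together appear in Bhagoji et al. [2021]. We apply this idea to the learner's posterior mean of the data law.

**Standard minimax regret.** For entropy exponent $a>2$, Rakhlin et al. [2017] prove the upper bound $n^{-1/a}$ and the lower bound $n^{-1/(a-1)}$ for squared error. Liang et al. [2015] give a general lower bound through offset Rademacher complexity. Such arguments must account for the learner's gain on observed inputs, which is the gain that our attack cancels. The decoy inputs in Lemma C.2 follow the heavy and light elements used in closeness testing [Batu et al., 2013, Diakonikolas and Kane, 2016].

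**Limitations.** Our bounds are in expectation, assume bounded natural parameters, and do not address computation. The logarithms are not optimized. Theorem 4.1 concerns the worst perturbation map and gives no lower bound below $\zeta_n$. The distributions behind the separation are misspecified, and we do not determine the rates for well-specified data.

## 7 Conclusion

Under worst-case perturbations, the difficulty of probabilistic prediction is governed by the coding complexity of the clean model. Standard prediction can be polynomially easier. Up to logarithms, the gap is at most an exponent $3/4$ in excess risk, or a factor $\varepsilon^{-1/2}$ in data, and linear regression attains both. A characterization for each fixed perturbation map remains open.

# Supplementary Material

## A Proof of Theorem 3.1

Define
$$\Phi(a,b)=-2\log\frac{e^{-a}+e^{-b}}2=a+b-2J(a-b),\qquad \Psi(a,b)=a+b-J(a-b)+J(a).$$
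Both vanish at the origin. Since $|J'|\le1/2$, all their partial derivatives lie in $[0,2]$.

Fix $f^*\in\mathcal F$ and a sample of size $n+1$. Let $\hat p_{-i}$ be trained without example $i$, and let $z_i\in U(x_i)$ be the worst perturbation of that example for $\hat p_{-i}$. Put
$$a_i(f)=\ell(f(z_i),y_i)-\ell_i(f^*)\le\ell_i(f)-\ell_i(f^*).$$
For $T\subseteq\{1,\dots,n+1\}$, let $\Phi_i,\Psi_i$ be the values of $\Phi,\Psi$ at $(a_i(f_T),a_i(g_T))$.

**Retained examples.** Compare $f_T$ and $g_T$ with $f^*$ in their respective objectives, and add the two inequalities. This gives
$$\sum_{i\in T}\Psi\big(\ell_i(f_T)-\ell_i(f^*),\ \ell_i(g_T)-\ell_i(f^*)\big)\le0.$$
Since $\Psi$ is nondecreasing in both arguments, $\sum_{i\in T}\Psi_i\le0$.

**Omitted examples.** Let $T$ be uniform. Set $\sigma_i=1$ for $i\notin T$ and $\sigma_i=-1$ otherwise, and let $\omega_i=(\Phi_i+\Psi_i)/2$. Conditionally on $i\notin T$, the set $T$ has the law used by $\hat p_{-i}$. By Jensen's inequality and the previous step,
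$$\begin{aligned}
\sum_i\big[-\log\hat p_{-i}(y_i\mid z_i)-\ell_i(f^*)\big]&\le\mathbb E_T\sum_{i\notin T}\Phi_i\le\mathbb E_T\Big[\sum_{i\notin T}\Phi_i-\sum_{i\in T}\Psi_i\Big]\\
&=\mathbb E_T\sum_i\Big[\sigma_i\omega_i-\frac{\Psi_i-\Phi_i}2\Big].
\end{aligned}\tag{1}$$

**Comparison with $\mathcal C_n$.** Let $H=1+\max_i\|y_i\|$. Each $\ell(\cdot,y_i)$ is $CH$-Lipschitz on $I$, so $|a_i(f)|\le CH$. We also have
$$\Psi-\Phi=J(a)+J(a-b),\qquad J(u)\ge\frac{u^2}{8+4|u|},\qquad \frac{|\Phi+\Psi|}2\le4|a|+2|a-b|.$$
Hence $(\Psi_i-\Phi_i)/2\ge\nu\omega_i^2$ with $\nu=c/H$.

Let $A$ be the set of vectors $\nu\omega$ obtained when $(f_T,g_T)$ is replaced by an arbitrary pair in $\mathcal F^2$. The points $z_i$, and hence $A$, do not depend on $T$. For small $c$, the set $A$ is a 1-Lipschitz image of $\mathcal F|_z\times\mathcal F|_z$. By (S1) and additivity, $\mathsf S(A)\le2\mathcal C_{n+1}\le4\mathcal C_n$.

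By Jensen's inequality, replacing $\sigma$ by $\sqrt{\pi/2}\,\xi$ can only increase the expected supremum. So (1) is at most
$$\frac1\nu\,\mathbb E\sup_{a\in A}\big(\sigma^\top a-\|a\|^2\big)\le\frac{\sqrt{\pi/2}}\nu\,\mathbb E\sup_{a\in A}\big(\xi^\top a-\tfrac12\|a\|^2\big)\le\frac{\sqrt{\pi/2}}\nu\,\mathsf S(A)\le CH\,\mathcal C_n.$$

The left side of (1) has expectation $(n+1)(\mathbb E R_U(\hat p)-R_U(f^*))$. The tail condition gives $\mathbb EH\le C\log n$, and $H\le C$ for bounded labels. ∎

## B Complexity and product structure

### B.1 Proof of Lemma 2.1

By (S1) and additivity, $\mathcal C_n$ lies between the maximum and the sum of the complexities of the $m$ coordinate classes. So assume $m=1$. Put $d(\gamma)=\min\{n,\mathrm{fat}_\gamma\}$. For $\gamma\le1$, replacing $\mathrm{fat}_\gamma$ by $d(\gamma)$ does not change $G_n$.

**Lower bound.** Take $k=d(\gamma)\ge1$ shattered points and repeat each $\lfloor n/k\rfloor$ times. Subtract the levels and clip to $[-\gamma,\gamma]$. This map is 1-Lipschitz, and its image contains a product $\{\pm u\}^k$ with $\|u\|=\gamma\sqrt{\lfloor n/k\rfloor}$.

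The value $\mathsf S(\{\pm u\})$ equals $\log(1+\mathrm{TV})$, where TV is the total variation distance between unit Gaussians centered at $\pm u$. It is therefore at least $c\min\{1,\|u\|\}$. Thus $\mathcal C_n\ge c\,nG_n(k,\gamma)$.

**Upper bound.** Let $\bar\Gamma=\Gamma_n+1/n$. We may assume $\bar\Gamma\le1$, since $\mathcal C_n\le Cn$. For $\gamma\le\sqrt{\bar\Gamma}$, the definition of $\Gamma_n$ gives
$$d(\gamma)\le n\min\{1,\bar\Gamma^2/\gamma^2\}.$$
Mendelson and Vershynin [2003, Theorem 1] show that, for a uniformly bounded class and $\gamma\le1$,
$$\log\mathcal N(\mathcal F|_z,C\gamma\sqrt n)\le C\,d(\gamma)\log(2/\gamma).$$
Apply (S2) with $r=C\sqrt{n\bar\Gamma}$ to obtain
$$\mathcal C_n\le Cn\bar\Gamma\log n+Cn\int_0^{\sqrt{\bar\Gamma}}\min\{1,\bar\Gamma/\gamma\}\sqrt{\log(2/\gamma)}\,d\gamma\le Cn\bar\Gamma\log^{3/2}n.\qquad∎$$

### B.2 Boxes

A *$(k,\gamma)$-box at resolution $\iota$* consists of distinct inputs $z_1,\dots,z_k$ and pairs $\eta_j^\pm\in I$ with two properties:

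- The gaps $t_j=\|\eta_j^+-\eta_j^-\|$ are at least $\gamma$.
- For each $s\in\{\pm\}^k$, some $f_s\in\mathcal F$ satisfies $\|f_s(z_j)-\eta_j^{s_j}\|\le\iota$ for all $j$.

We call $\eta^s:z_j\mapsto\eta_j^{s_j}$ a *vertex*. Any subset of the inputs again forms a box.

**Lemma B.1 (Complex models contain boxes).** *Either $\Gamma_n\le C\log^2n/n$, or $\mathcal F$ has a $(k,\gamma)$-box at resolution $1/n$ with $8\le k\le n$, $\gamma\le1$ and*
$$G_n(k,\gamma)\ge c\,\Gamma_n/\log^2n.$$
*If $\mathcal F$ is convex and symmetric, one can take $\eta_j^-=-\eta_j^+$.*

*Proof.* The counting follows Alon et al. [1997] and Mendelson and Vershynin [2003]. Suppose the first alternative fails. Choose $\gamma\le1$ and $d\le n$ points that are $\gamma$-shattered, with $G_n(d,\gamma)\ge\Gamma_n/2$. Then $\gamma\ge2/n$, and $d$ exceeds a large multiple of $\log^2n$.

Take a $1/n$-net of $I$ of size $L\le Cn^m$. To each sign vector $s$ associate a word. Its $j$th letter consists of $s_j$ and the net point nearest to $f_s(z_j)$, where $f_s$ is the shattering function. Two letters with opposite signs at position $j$ have net points at least $2\gamma-2/n\ge\gamma$ apart.

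A *pattern* of a nonempty family $\mathcal V$ of words is a set of positions, with one positive and one negative letter at each, such that every combination of these letters occurs in $\mathcal V$. Let $B(\mathcal V)\ge1$ count the patterns, including the empty one.

Suppose the subfamilies $\mathcal V_+$ and $\mathcal V_-$ each have a constant letter at position $j$, with opposite signs. None of their patterns uses $j$, and each common pattern extends to a further pattern that does. Hence
$$B(\mathcal V)\ge B(\mathcal V_+)+B(\mathcal V_-).$$

If $|\mathcal V|\ge2^{d/2}$, subadditivity of entropy gives a position whose sign has entropy at least half a bit. Both signs then have frequency at least $1/10$. So we can choose $\mathcal V_\pm$ of size at least $|\mathcal V|/(10L)$. Iterating from the full family gives
$$\log_2B\ge\frac{d}{2\log_2(10L)}.$$

If the largest pattern has $k$ positions, then $B\le(edL^2/k)^k$. Thus $k\ge cd/\log^2n\ge8$. This pattern is the required box, since $G_n(k,\gamma)\ge(k/d)G_n(d,\gamma)$.

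For convex symmetric $\mathcal F$, take the net in $I\cap(-I)$. Then replace $f_s$ by $(f_s-f_{-s})/2$ and $\eta_j^\pm$ by $\pm(\eta_j^+-\eta_j^-)/2$. ∎

## C Proof of the theorems in Section 4

All distributions below are supported on a box, and perturbations stay in the box. By the tail condition, the risks of $f_s$ and $\eta^s$ then differ by at most $C\iota$. We may therefore use vertices as comparators at an additive cost $C\iota$.

### C.1 Large gaps

**Lemma C.1.** *If $\mathcal F$ has a $(k,t)$-box at resolution $\iota$ with $k\ge2$, then*
$$\mathcal M_n^{\rm std}\ge c\min\{k/n,t^2\}-C\iota.$$

*Proof.* This is Assouad's argument. For $j<k$, give $z_j$ mass $w_j=\min\{1/k,\,1/(nVt_j^2)\}$, and put the remaining mass on $z_k$. Fix $s_k=+$ and draw the other signs uniformly. The labels at $z_j$ have density $p_{\eta_j^{s_j}}$. The excess risk over $\eta^s$ is at least
$$\sum_{j<k}w_j\,\mathrm{KL}\big(p_{\eta_j^{s_j}}\,\|\,\hat p(\cdot\mid z_j)\big).$$

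Flipping $s_j$ changes the law of the sample by KL divergence at most $nw_jVt_j^2/2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. For any density $q$,
$$\mathrm{KL}(p_{\eta_j^+}\|q)+\mathrm{KL}(p_{\eta_j^-}\|q)\ge\frac12\int\Big(\sqrt{p_{\eta_j^+}}-\sqrt{p_{\eta_j^-}}\Big)^2d\mu\ge1-e^{-vt_j^2/8}\ge ct_j^2.$$
So each $j<k$ contributes at least $cw_jt_j^2\ge c\min\{t^2/k,1/n\}$ in expectation. ∎

### C.2 Tilted labels

Fix one input of a box and drop its index. Write $\eta^\pm=r\pm te/2$ with $\|e\|=1$, and let
$$W=e^\top(y-\nabla\phi(r)),\qquad h=\tfrac12\big(\operatorname{sign}W-\mathbb E_{p_r}\operatorname{sign}W\big).$$
Then $|h|\le1$ and $\mathbb E_{p_r}h=0$. Under $p_r$, we have $\mathbb EW=0$, $\mathbb EW^2\ge v$ and $\mathbb EW^4\le C$. Hölder's inequality gives $\mathbb E_{p_r}[hW]=\frac12\mathbb E_{p_r}|W|\ge\kappa$ for a constant $\kappa>0$.

For $0<\tau\le1$, define the densities $q^s=(1+s\tau h)p_r\le2p_r$. For $\eta\in I$,
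$$\ell(\eta,y)-\ell(r,y)\le-(\eta-r)^\top(y-\nabla\phi(r))+\tfrac V2\|\eta-r\|^2.\tag{2}$$
In particular,
$$\mathbb E_{q^s}\big[\ell(\eta^s,y)-\ell(r,y)\big]\le-\frac{\kappa\tau t}2+\frac{Vt^2}8.\tag{3}$$

Call the input *narrow* if $t\le\kappa\tau/(16V)$. In a $(k,\gamma)$-box, every other input has $t^2\ge c\tau\gamma$. If $k\ge8$ and fewer than half the inputs are narrow, Lemma C.1 therefore gives
$$\mathcal M_n^{\rm std}\ge c\min\{k/n,\tau\gamma\}-C\iota.\tag{4}$$

Given a baseline $r(x)$ and a finite measure $Q$, define the relative risk
$$\Delta(p;Q)=\int\sup_{z\in U(x)}\log\frac{p_{r(x)}(y)}{p(y\mid z)}\,dQ(x,y).$$
It is linear in $Q$. For a probability measure, it differs from $R_U(p)$ by a term that does not depend on $p$. We will use Gibbs' inequality in the form
$$\mathbb E_q\log(p_r/p)\ge-\mathrm{KL}(q\|p_r).\tag{5}$$

### C.3 The optimal adversarial rate (Theorem 4.1)

The upper bound is Theorem 3.1. By Lemma 2.1, it remains to prove
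$$\mathcal M_n^{\rm adv}\ge c\,\Gamma_n/\log^3n-C\zeta_n.$$
This is trivial in the first alternative of Lemma B.1. Otherwise, take the box from that lemma and set
$$\tau=\frac1\lambda\sqrt{\frac kn},\qquad\lambda=C_1\log n,$$
where $C_1$ is a large constant. It suffices to show that
$$\mathcal M_n^{\rm adv}\ge c\,G_n(k,\gamma)/\lambda-C\zeta_n.\tag{6}$$
By (4), we may assume that at least $k/2$ inputs are narrow.

**Forming triples.** We group narrow inputs into disjoint triples $(z,z',z'')$. Let $r,t,h$ be the quantities of Section C.2 for the first input $z$. We require the values $\eta^+$ at $z'$ and $z''$ to lie within distance $t$ of $r$.

If $\mathcal F$ is convex and symmetric, all midpoints are zero. We group arbitrarily and put the input with the largest gap first. This gives $M\ge k/12$ triples.

In general, partition $I$ into at most $C\gamma^{-m}$ cells of diameter at most $\gamma/2$. Group inputs whose values $\eta^+$ share a cell. The requirement then holds because $t/2+\gamma/2\le t$. At most two inputs per cell are left over. So either $M\ge k/12$, or $k\le C\gamma^{-m}$. In the latter case,
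$$G_n(k,\gamma)\le\begin{cases}(k\gamma/n)^{2/3}\le Cn^{-2/3},&m=1,\\ Ck^{1/2-1/m}n^{-1/2}\le Cn^{-1/m},&m\ge2,\end{cases}$$
and (6) is trivial. Assume from now on that $M\ge k/12$.

**The hard instance.** Set
$$\alpha=\min\Big\{\frac12,\frac{\kappa}{16\sqrt{mV}}\Big\},\qquad w=\frac1{2M(1+\alpha\tau)}.$$
Each triple receives an independent uniform sign $s$ and is set up as follows. Its baseline is $r$ at all three inputs.

| Input | Mass | Label density | Perturbation set |
|---|---|---|---|
| $z$ | $w$ | $(1+s\tau h)p_r$ | $\{z\}$ |
| $z'$ | $w$ | $(1-s\tau h)p_r$ | $\{z'\}$ |
| $z''$ | $2\alpha\tau w$ | $p_r$ | $\{z,z',z''\}$ |

All other inputs are unperturbed. Neither $U$ nor the law of the inputs depends on the signs.

**The comparator.** Use the vertex with sign $s$ at $z$ and sign $+$ at $z'$ and $z''$. Average its relative loss over $s$.

- At $z$, it is bounded by (3).
- At $z'$, the averaged label density is $p_r$, so (2) gives at most $Vt^2/2$.
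- At $z''$, all three reachable values lie within $t$ of $r$, so (2) gives at most $t\sqrt{mV}+Vt^2/2$.

Since $z$ is narrow, the triple contributes at most
$$w\Big(-\frac{\kappa\tau t}2+2\alpha\tau t\sqrt{mV}+2Vt^2\Big)\le-\frac{w\kappa\tau t}4.$$
As $Mw\ge1/3$, the comparator has expected relative risk at most $-\kappa\tau\gamma/12$.

**The learner.** Condition on the sample and on the learner's randomness. By linearity, its expected relative risk equals its relative risk under the posterior mean of $P$. In each triple, this replaces $s$ by its posterior mean $u$.

Suppose $|u|\le\alpha$. Split the measure at $z''$ into two nonnegative parts:
$$2\alpha\tau w\,p_r=\tau w(\alpha-uh)p_r+\tau w(\alpha+uh)p_r.$$
Bound the supremum from below by moving the first part to $z$ and the second to $z'$. Both inputs now carry exactly $w(1+\alpha\tau)p_r$. By (5), the triple contributes at least zero, whatever densities the learner returns.

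If $|u|>\alpha$, leave the inputs in place. All label densities are at most $2p_r$, so by (5) the triple contributes at least $-(\log2)/M$.

**The event $|u|>\alpha$ is rare.** The likelihood factorizes over triples. Hence $u=\tanh(\Lambda/2)$, where $\Lambda=\sum_{i\le n}\Lambda_i$ is the log-likelihood ratio for the sign of the triple. Here
$$\Lambda_i=\big(\mathbf 1\{x_i=z\}-\mathbf 1\{x_i=z'\}\big)\log\frac{1+\tau h(y_i)}{1-\tau h(y_i)}.$$
Given the signs, the $\Lambda_i$ are independent. Since $\tau\le1/\lambda\le1/2$, we have $|\Lambda_i|\le4\tau$ and $\mathrm{KL}(q^\pm\|q^\mp)\le8\tau^2$. Therefore
$$|\mathbb E\Lambda_i|\le16w\tau^2,\qquad\mathbb E\Lambda_i^2\le32w\tau^2.$$
Moreover, $nw\tau^2\le6/\lambda^2$. For large $C_1$, Bernstein's inequality gives
$$\Pr(|u|>\alpha)\le\Pr(|\Lambda|>2\alpha)\le2e^{-c\lambda}\le1/n.$$

Every learner thus has expected relative risk at least $-1/n$. Combining this with the comparator bound gives $\mathcal M_n^{\rm adv}\ge\kappa\tau\gamma/12-C/n$, which proves (6). ∎

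### C.4 The cost of robustness (Theorem 4.2)

Without an adversary, the learner's evidence cannot be canceled. It can still be diluted by frequent inputs that carry no signal.

**Lemma C.2.** *Suppose $\mathcal F$ has a $(k,\gamma)$-box at resolution $\iota$ with $k\ge8$. For $0<\tau\le\min\{1,\sqrt{k/n}\}$,*
$$\mathcal M_n^{\rm std}\ge c\min\{k/n,\tau\gamma\}-C(\tau^2n/k)^2-C\iota.$$

*Proof.* By (4), we may assume that at least half the inputs are narrow. Keep only these, and call their number $k$ again. Then $\tau^2n/k\le2$. Use the midpoints $r_j$ as the baseline.

**A random measure.** Let $\beta=\min\{1/2,n/k\}$. Give each input an independent uniform sign $s_j$, and independently declare it a *decoy* with probability $\beta$. Let $Q$ place the label measure $p_{r_j}/(k\beta)$ at a decoy, and $q_j^{s_j}/(k(1-\beta))$ at any other input. Its total mass satisfies $|Q|\ge1$ and $\mathbb E|Q|=2$.

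**Upper bound on the relative risk.** Take a learner with worst-case standard excess risk $\epsilon\ge0$ on $n$ samples. Draw a Poisson number of samples from $Q/|Q|$, with mean $4n|Q|$. If there are at least $n$, run the learner on the first $n$. Otherwise return the baseline, whose relative risk is zero. Call the output $\hat p$.

Given $Q$, Chebyshev's inequality shows that the learner runs with probability at least $1/2$. When it does, its expected relative risk is at most $\Delta(\eta^s;Q)+|Q|(\epsilon+C\iota)$. Apply (3) at non-decoys and (2) at decoys, keeping half of each negative term. Since the inputs are narrow,
$$\mathbb E\Delta(\hat p;Q)\le\frac1k\sum_j\Big(-\frac{\kappa\tau t_j}4+\frac{Vt_j^2}4\Big)+2\epsilon+C\iota\le-\frac{\kappa\tau\gamma}8+2\epsilon+C\iota.\tag{7}$$

**Lower bound on the relative risk.** The posterior mean of $Q$ at $z_j$ has the form $(a_j+b_jh_j)p_{r_j}$. By (5) and the bound $\mathrm{KL}\le\chi^2$,
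$$\mathbb E\Delta(\hat p;Q)\ge-\sum_j\mathbb E[b_j^2/a_j].$$

Distinct inputs have independent states and independent Poisson data, so consider one input. The Poisson mean is $\lambda_0=4n/(k\beta)$ for a decoy, and $\lambda_1=4n/(k(1-\beta))$ otherwise. Let $\mathbb E_0$ denote expectation for a decoy. Let $L_s$ be the likelihood ratio of a non-decoy with sign $s$ against a decoy. The marginal likelihood ratio is $Z=\beta+(1-\beta)(L_++L_-)/2$. Bayes' rule gives
$$a\ge\frac1{kZ},\qquad b=\frac{\tau(L_+-L_-)}{2kZ}.$$
Consequently,
$$\mathbb E\frac{b^2}a=\mathbb E_0\frac{Zb^2}a\le\frac{\tau^2}{4k}\,\mathbb E_0(L_+-L_-)^2.$$

For Poisson processes,
$$\mathbb E_0[L_sL_{s'}]=\exp\int\frac{(\lambda_1q^s-\lambda_0p_r)(\lambda_1q^{s'}-\lambda_0p_r)}{\lambda_0p_r}\,d\mu=e^{A+ss'B},$$
where $A=(\lambda_0-\lambda_1)^2/\lambda_0$ and $B=\tau^2\lambda_1^2\,\mathbb E_{p_r}[h^2]/\lambda_0$.

If $\beta=1/2$, then $A=0$. Otherwise $\lambda_1\le\lambda_0=4$, so $A\le4$. Also,
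$$B\le16\tau^2\beta n/k\le16\min\{1,\tau^2(n/k)^2\}.$$
Thus $\mathbb E_0(L_+-L_-)^2=4e^A\sinh B\le C\tau^2(n/k)^2$. Summing over the inputs gives $\mathbb E\Delta(\hat p;Q)\ge-C(\tau^2n/k)^2$. Together with (7), this proves the lemma. ∎

*Proof of Theorem 4.2.* Apply Lemma B.1 with sample size $N$. Suppose it gives a box, and use Lemma C.2 with $\tau=\min\{1,\varepsilon^{1/4}\sqrt{k/n}\}$. Both $(\tau^2n/k)^2$ and $\iota=1/N$ are at most $\varepsilon$. Hence
$$C\varepsilon\ge\min\Big\{\frac kn,\ \gamma,\ \varepsilon^{1/4}\gamma\sqrt{\frac kn}\Big\}\ge G_N(k,\gamma)\,\min\Big\{1,\ \varepsilon^{1/4}\sqrt{\frac Nn}\Big\}.$$
It follows that
$$\Gamma_N\le C\log^2N\,\big(\varepsilon+\varepsilon^{3/4}\sqrt{n/N}\big).$$
The same bound holds in the other alternative of Lemma B.1, because $1/N\le\varepsilon$. Lemma 2.1 and Theorem 3.1 complete the proof. ∎

## D Proof of Theorem 5.1

Take $\mu$ to be the standard Gaussian law, or the uniform law on $\{\pm1\}$, and let $I=[-1,1]$. In both cases $p_0=1$, $0\le\phi(\eta)\le\eta^2/2$ and $\mathbb E_\mu|y|\ge3/4$. Let $\mu^\pm$ be $\mu$ conditioned on the sign of $y$, so that $\mu=(\mu^++\mu^-)/2$. Note that $\|\psi(x)\|_1\le1$ on $\mathbb X$.

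### D.1 Adversarial lower bound

Draw $s\in\{\pm1\}^d$ uniformly, and let $e_j$ be the standard basis vectors. Put mass $3/(8d)$ at each $\pm e_j/2$, with label law $\mu^{\pm s_j}$. Put mass $1/4$ at the origin, with label law $\mu$.

**The comparator.** Take $\theta=\gamma's$ with $\gamma'=\gamma/50$. For $z\in U(e_j/2)$, we have $z_j\ge1/4$ and
$$\frac{s_j\theta^\top\psi(z)}{\gamma'}\ge z_j^b-\sum_{i\ne j}|z_i|^b\ge z_j^b+|z_j-\tfrac12|^b-4^{-b}\ge4^{-b}.$$
The symmetric statement holds on $U(-e_j/2)$. On $U(0)$, we have $|\theta^\top\psi(z)|\le4^{-b}\gamma'$. So the adversarial risk of the comparator is at most
$$\Big(-\frac34+\frac14\Big)4^{-b}\gamma'\,\mathbb E_\mu|y|+\frac{\gamma'^2}2\le-\frac{\gamma'}{100}.$$

**The learner.** Condition on the sample and pass to the posterior mean of $P$. The sample reveals $s_j$ for at most $N$ coordinates. For every other coordinate, the label law at $\pm e_j/2$ is $\mu$, and we leave these inputs in place.

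For a revealed coordinate, move the mass at $\pm e_j/2$ to $\pm e_j/4$. From the origin, take the measure
$$\tfrac3{4d}\,\mu=\tfrac3{8d}(\mu^++\mu^-),$$
and send the part $\frac3{8d}\mu^{\mp s_j}$ to $\pm e_j/4$. Every move has length $1/4$. The origin has enough mass, because $3N/(4d)=1/4$.

After these moves, the label law at every input is $\mu$. By (5), every learner has expected adversarial risk at least zero. Hence $\mathcal M_N(\mathcal F_{d,\gamma},U)\ge\gamma/5000$.

### D.2 Standard upper bound

Fix any $P$, and put $g=\mathbb E[y\psi(x)]$ and $w_j=\mathbb E|\psi_j(x)|$. Then $\sum_jw_j\le1$ and $\|g\|_1\le C$. The standard risk of $\theta$ is
$$\mathbb E\,\phi(\theta^\top\psi(x))-\theta^\top g,$$
which is at least $-\gamma\|g\|_1$ on the model. The zero predictor therefore has excess risk at most $C\gamma$.

For the second bound, assign each example independently to at most one coordinate, choosing $j$ with probability $|\psi_j(x_i)|$. Let $u_j=y_i\operatorname{sign}\psi_j(x_i)$ for the first example assigned to $j$, and let $u_j=0$ if there is none. Return $\hat\theta=\lambda u$, with $\lambda>0$ chosen below.

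We have $\mathbb Eu_j^2\le C$. If $w_j=0$, then $g_j=0$. Otherwise,
$$\mathbb Eu_j=\big(1-(1-w_j)^n\big)\frac{g_j}{w_j}.$$
Since $1-(1-w)^n\ge nw/(1+nw)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,g^\top u\ge\sum_j\frac{g_j^2}{w_j+1/n}\ge\frac{\|g\|_1^2}{1+d/n}.$$
For an independent test input, $\mathbb E(u^\top\psi(x))^2\le\sum_jw_j\mathbb Eu_j^2\le C$. The excess risk is therefore at most
$$\gamma\|g\|_1-\frac{\lambda\|g\|_1^2}{1+d/n}+C\lambda^2\le\frac{\gamma^2(1+d/n)}{4\lambda}+C\lambda^2.$$
Choose $\lambda^3=\gamma^2(1+d/n)$. Since $1+d/n\le4N/n$, this gives $C(\gamma^2N/n)^{2/3}$.

The last statement of the theorem follows by taking $\gamma=c\max\{\varepsilon,\ \varepsilon^{3/4}\sqrt{n/N}\}$ with $c$ small enough. ∎
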